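\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\T}{{\sf T}}
\newcommand{\HH}{{\sf H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\title{A decoupled doubling algorithm of subquadratic complexity\\ for sparse M-matrix algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
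The decoupled structure-preserving doubling algorithm builds its $k$-th iterate from $2^k$ Krylov blocks, and $2^k$ grows polynomially with the condition number. We remove this cost for M-matrix algebraic Riccati equations. Let the coefficient matrix be a nonsingular M-matrix of order $\nu$ and condition number $\kappa$. Suppose that its diagonal blocks have $s$ nonzero entries, in arbitrary positions, and that its off-diagonal blocks are given by factors with $r$ columns. We give a randomized algorithm that computes the minimal nonnegative solution to accuracy $\epsilon$, in decoupled form, with
$(rs\sqrt\nu+r^3\nu^{3/2})\polylog(\nu\kappa/\epsilon)$
operations in exact arithmetic. The count includes all linear solves. For bounded $r$ and $s=\mathcal O(\nu)$ it is optimal, up to logarithms, among algorithms that output dense low-rank factors. The same bound holds for continuous-time Riccati equations with a stable Metzler state matrix and $r$ inputs and outputs. The method also gives the distribution of any continuous-time Markov chain on $n$ states at a cost of about $\sqrt n$ products with its generator, with polylogarithmic dependence on the time. The proofs rest on an integral bound for the resolvent of an M-matrix and on a nearly linear time solver for M-matrices with complex shifts.
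\end{abstract}

\section{Introduction}

The structure-preserving doubling algorithm (SDA) goes back to Anderson~\cite{And}. Guo, Lin and Xu~\cite{GLX} extended it to the M-matrix algebraic Riccati equation (MARE)
\begin{equation}\label{mare}
XCX-XD-AX+B=0,\qquad M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},
\end{equation}
where $A\in\mathbb R^{m\times m}$, $D\in\mathbb R^{n\times n}$ and $M$ is an M-matrix of order $\nu=m+n$. The number of doubling steps is logarithmic in the condition number, but a step costs $\mathcal O(\nu^3)$ operations.

In large-scale problems $A$ and $D$ are sparse, while $B$ and $C$ have low rank. The first doubling method for this setting~\cite{LCKL} has a cost per step that grows exponentially with $k$. Guo, Chu, Liang and Lin~\cite{GCLL} then found the decoupled form (dSDA), in which the $k$-th iterate is a product of two Krylov matrices and an explicit kernel. Truncation~\cite{GCLLt}, componentwise accuracy~\cite{GCL} and the Toeplitz structure of the kernel~\cite{GL} have been studied since. The decoupled form still involves $2^k$ Krylov blocks. Example~\ref{ex} needs $2^k>0.9\,m$, hence $\Omega(m^2)$ operations.

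Methods with many shifts, such as the ADI method in~\cite{Zul}, face two obstacles. The first is the number of shifts. The usual estimates~\cite{BT} need the spectrum or the numerical range to stay away from the imaginary axis, whereas an M-matrix of order $m$ may have eigenvalues at an angle of about $\pi/m$ from it~\cite{Kel}. The second is the cost of one shifted solve, since sparse factorizations fill in for general sparsity patterns. Fast Riccati solvers exist for special structures, such as diagonal plus rank-one coefficients~\cite{BMP} and quasiseparable coefficients~\cite{MS}. For arbitrary patterns we know of no earlier algorithm whose cost is subquadratic in $\nu$ and polylogarithmic in the condition number.

This paper removes both obstacles. The results are as follows.
\begin{enumerate}
\item Let $M$ be nonsingular, let $A$ and $D$ have $s$ nonzeros, and let $B$ and $C$ be given by factors with $r$ columns. Then the minimal nonnegative solution of \eqref{mare} can be computed, with high probability, in $\Ot(rs\sqrt\nu+r^3\nu^{3/2})$ operations (Theorem~\ref{main}). The same holds for the continuous-time algebraic Riccati equation (CARE) with a stable Metzler state matrix. Example~\ref{ex} shows that the low-rank factors alone may have $\Omega(\nu^{3/2})$ entries.
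\item After a diagonal scaling, the resolvent norm of a nonsingular M-matrix of order $n$ has integral at most $130\sqrt n$ over each octave of the imaginary axis (Theorem~\ref{resolvent}). This leads to a simple rule that selects $\Ot(\sqrt n)$ complex shifts.
\item Complex linear systems that are strictly diagonally dominant by rows and by columns can be solved in nearly linear time (Theorem~\ref{solver}). They include the shifted systems that we need.
\item The distribution at time $t$ of a continuous-time Markov chain with $n$ states, $s$ transitions and exit rates at most one can be computed in $(s+n)\sqrt n\,\polylog(nt/\epsilon)$ operations (Corollary~\ref{markov}). Uniformization takes about $st$ operations. Nearly linear time is known for symmetric generators~\cite{OSV}.
\end{enumerate}
These are complexity results in exact arithmetic. We do not analyze rounding errors, and we report no experiments.

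\subparagraph{Notations}
We write $(\cdot)^\T$ and $(\cdot)^\HH$ for the transpose and the conjugate transpose, $\re K=(K+K^\HH)/2$, and $\one$ for a vector of ones. The norm $\|\cdot\|$ is the 2-norm, $\sigma_j$ is the $j$-th largest singular value, and $\|x\|_S^2=x^\HH Sx$. The symbols $\le$ and $|\cdot|$ act entrywise, and $\preceq$ is the Loewner order. The letter $c$ denotes absolute constants, and $\Pi$ denotes quantities bounded by $(\nu\kappa)^c$. Both may change from line to line.

Operations include comparisons, square roots and random draws. The symbol $\Ot$ hides a fixed power of $\log(\nu\kappa/\epsilon)$ and of the logarithms of any tolerances in the statement. We assume that these logarithms are at most $\nu$, since otherwise dense methods already meet our bounds. ``With high probability'' means a failure probability of at most $\nu^{-c}$ for any prescribed $c$. A union bound then covers all our calls to randomized subroutines.

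\subparagraph{Organization}
Section~\ref{s2} recalls the SDA and its decoupled form. Section~\ref{s3} bounds the resolvent, and Section~\ref{s4} treats the shifted systems. The algorithm is assembled in Section~\ref{s5}. Section~\ref{s6} contains the example, and Section~\ref{s7} concludes.

\section{Structure-preserving doubling algorithm}\label{s2}

\subsection{The equations and their scaling}

Let $B=B_lB_r^\T$ and $C=C_lC_r^\T$, where each factor has at most $r$ columns, and put $s=\nnz(A)+\nnz(D)$. We treat two cases.
\begin{itemize}
\item[(M)] $M$ is a nonsingular M-matrix, $\|M^{-1}\|\le\kappa$, and $X$ is the minimal nonnegative solution of \eqref{mare}.
\item[(C)] $-A_c$ is a nonsingular M-matrix, $\|A_c^{-1}\|\le\kappa$, and $X$ is the stabilizing solution of the CARE
\[A_c^\T X+XA_c-XB_cB_c^\T X+C_c^\T C_c=0 .\]
This is \eqref{mare} with $D=A^\T=-A_c$, $B_l=B_r=C_c^\T$ and $C_r=-C_l=B_c$. The real matrices $B_c$ and $C_c$ may have entries of either sign.
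\end{itemize}
After dividing the equation by a constant, we assume that $A$, $D$ and the four factors have norm at most one. Thus $\kappa$, which is part of the input, is a condition number. In both cases $A$ and $D$ are nonsingular M-matrices with $\|A^{-1}\|,\|D^{-1}\|\le\kappa$. We fix
\[\mu=1/(4\sqrt\nu\,\kappa).\]

Call a real matrix $K$ \emph{$\delta$-balanced} if its off-diagonal entries are nonpositive and some $w>0$ satisfies $Kw\ge\delta w$ and $K^\T w\ge\delta w$. Then $\re K\succeq\delta I$, because $\diag(w)(\re K-\delta I)\diag(w)$ is symmetric and diagonally dominant. If moreover $\delta\ge0$ and all $k_{ii}\le1$, the Schur test gives $\|I-K\|\le1$, so $\|K\|\le2$.

\begin{lemma}\label{balance}
Let $K$ be a nonsingular M-matrix of order at most $\nu$, with $k_{ii}\le1$ and $\|K^{-1}\|\le\kappa$. There is a positive diagonal $\Delta$ with $\|\Delta\|\|\Delta^{-1}\|\le1/\mu$ such that $\Delta K\Delta^{-1}$ is $\mu$-balanced, with $\frac12\le w_i\le\frac1{2\mu}$. With high probability, $\Delta$ and $w$ can be computed in $\Ot(\nnz K)$ operations.
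\end{lemma}
\begin{proof}
By~\cite{AJSS}, a system with a nonsingular M-matrix can be solved in time nearly linear in the number of nonzeros and polylogarithmic in the accuracy and the condition number. This gives $u$ and $v$ with $\frac12\one\le Kv,\,K^\T u\le2\one$. They are positive, and $\frac12\le k_{ii}v_i\le v_i\le2\sqrt\nu\kappa=\frac1{2\mu}$. The same bounds hold for $u$. Put $\Delta=\diag(\sqrt{u_i/v_i})$ and $w_i=\sqrt{u_iv_i}$. Then $(\Delta K\Delta^{-1}w)_i=(\Delta Kv)_i\ge w_i/(2v_i)\ge\mu w_i$, and likewise for the transpose.
\end{proof}

\subsection{The decoupled form}

In this subsection the coefficients may be complex, and we assume only that the spectra of $A$ and $D$ lie in the open right half-plane. With shift one, the SDA reads
\begin{equation}\label{sda}
\begin{gathered}
\begin{bmatrix}E_0&G_0\\H_0&F_0\end{bmatrix}=2(I+M)^{-1}-I,\\
\begin{aligned}
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k,\\
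E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k .
\end{aligned}
\end{gathered}
\end{equation}
(In~\cite{GCLL}, $E_0$ and $F_0$ have the opposite sign, which affects no later iterate.) We rederive the decoupled form of \cite[Theorem~3.4]{GCLL}, because we need it for complex data, together with a criterion against breakdown.

Consider the boundary value problem
\begin{equation}\label{bvp}
(I+M)\begin{bmatrix}x_{j+1}\\y_j\end{bmatrix}=(I-M)\begin{bmatrix}x_j\\y_{j+1}\end{bmatrix}\quad(0\le j<N),\qquad x_0,\ y_N\text{ given}.
\end{equation}
Suppose that it is uniquely solvable for $N=2^k$, with
\begin{equation}\label{scatter}
x_N=E_kx_0+G_ky_N,\qquad y_0=H_kx_0+F_ky_N .
\end{equation}
This holds for $k=0$ when $I+M$ is nonsingular. Joining two copies shows that the problem of length $2N$ is uniquely solvable exactly when $I-H_kG_k$ is nonsingular. In that case \eqref{scatter} holds for $k+1$.

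Let $\Lambda$ be the lower triangular $N\times N$ matrix with ones on the diagonal and twos below it, so that $\re\Lambda=\one\one^\T\succeq0$. Put
\[
\mathbb D=\Lambda\otimes I+I\otimes D,\qquad \mathbb A=\Lambda^\T\otimes I+I\otimes A,\qquad
\mathbb M=\begin{bmatrix}\mathbb D&-I\otimes C\\-I\otimes B&\mathbb A\end{bmatrix}.
\]
In the unknowns $p_j=(-1)^j(x_j+x_{j+1})/2$ and $q_j=(-1)^j(y_j+y_{j+1})/2$, problem \eqref{bvp} becomes
\begin{equation}\label{big}
\mathbb M\begin{bmatrix}p\\q\end{bmatrix}=\begin{bmatrix}\one\otimes x_0\\(-1)^{N-1}\one\otimes y_N\end{bmatrix},\qquad y_0=(-1)^Ny_N+2\sum_jq_j .
\end{equation}
Both $\mathbb A$ and $\mathbb D$ are nonsingular. Define
\[
\mathcal U=\mathbb A^{-1}(I\otimes B_l),\quad \mathcal Q=(I\otimes B_r^\T)\mathbb D^{-1},\quad
\mathcal Y=\mathcal Q(I\otimes C_l),\quad \mathcal Z=(I\otimes C_r^\T)\mathcal U .
\]
By block elimination, $\mathbb M$ is nonsingular if and only if $I-\mathcal{YZ}$ is, and then
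\begin{equation}\label{blocks}
[\mathbb M^{-1}]_{21}=\mathcal U(I-\mathcal{YZ})^{-1}\mathcal Q,\qquad
(I-\mathcal{YZ})^{-1}=I+(I\otimes B_r^\T)[\mathbb M^{-1}]_{12}(I\otimes B_l).
\end{equation}
We have proved the following.

\begin{lemma}[Decoupled form]\label{decoupled}
If $I-\mathcal{YZ}$ is nonsingular for $N=1,2,4,\dots,2^k$, then the first $k$ steps of \eqref{sda} are well defined. With $N=2^k$,
\[
H_k=2(\one^\T\otimes I)\,\mathcal U(I-\mathcal{YZ})^{-1}\mathcal Q\,(\one\otimes I),\qquad \|F_k\|\le1+2N\|\mathbb M^{-1}\|.
\]
\end{lemma}

\begin{lemma}\label{conv}
In cases {\rm(M)} and {\rm(C)}, the inverses of $\mathbb A$, $\mathbb D$, $\mathbb M$ and $I-\mathcal{YZ}$ have norm at most $\Pi$, uniformly in $N$. Moreover,
\[\|X-H_k\|\le\Pi\,2^k\exp(-2^k/\Pi).\]
\end{lemma}
\begin{proof}
The scaling of Lemma~\ref{balance} commutes with $\Lambda\otimes I$, and it turns $\mathbb A$ into a matrix with Hermitian part $\succeq\mu I$. Hence $\|\mathbb A^{-1}\|\le\mu^{-2}$. The same argument applies to $\mathbb D$, and in case (M) to $\mathbb M$. In case (C) we have $\mathcal Z=-\mathcal Y^\T$. The matrix $\left[\begin{smallmatrix}I&-\mathcal Y\\-\mathcal Z&I\end{smallmatrix}\right]$ then has Hermitian part $I$, and the Sherman--Morrison--Woodbury formula bounds $\mathbb M^{-1}$. In both cases \eqref{blocks} bounds $(I-\mathcal{YZ})^{-1}$.

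Let $R=D-CX$, so that $M\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\-X\end{smallmatrix}\right]R$. We claim that the spectrum of $R$ lies in the open right half-plane, and that $\|X\|$ and $\sup_{\omega\in\mathbb R}\|(\ii\omega I+R)^{-1}\|$ are at most $\Pi$.

In case (M), $R$ is a nonsingular M-matrix~\cite{Guo}. Since $M^{-1}\ge0$,
\[0\le\begin{bmatrix}I\\X\end{bmatrix}R^{-1}=M^{-1}\begin{bmatrix}I\\-X\end{bmatrix}\le M^{-1}\begin{bmatrix}I\\0\end{bmatrix}.\]
The claim follows from $R^{-1}\ge I$, which holds because $r_{ii}\le1$, and from $|(\ii\omega I+R)^{-1}|\le R^{-1}$.

In case (C), $X$ is stabilizing, and $0\preceq X\preceq\int_0^\infty e^{-tD^\T}Be^{-tD}dt$, so $\|X\|\le\Pi$. Let $\Psi=(\ii\omega I+D)^{-1}$ and $\Gamma=I+B_c^\T X\Psi B_c$. The CARE gives the return difference identity $\Gamma^\HH\Gamma=I+(C_c\Psi B_c)^\HH(C_c\Psi B_c)$. Thus $\|\Gamma^{-1}\|\le1$, and $(\ii\omega I+R)^{-1}=\Psi-\Psi B_c\Gamma^{-1}B_c^\T X\Psi$ has norm at most $\Pi$.

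By the claim, $\mathcal R=(I-R)(I+R)^{-1}$ has its spectrum in the open unit disc, and its resolvent is bounded by $\Pi$ on the unit circle. Cauchy's formula on a circle of radius $1-1/\Pi$ gives $\|\mathcal R^N\|\le\Pi e^{-N/\Pi}$. Finally, $x_j=\mathcal R^jx_0$ and $y_j=Xx_j$ satisfy the recurrence in \eqref{bvp}. So \eqref{scatter} gives $X-H_k=F_kX\mathcal R^{2^k}$, and Lemma~\ref{decoupled} bounds $F_k$.
\end{proof}

\section{The resolvent of an M-matrix}\label{s3}

Throughout this section $K$ is $\delta$-balanced of order $n$, with $\delta>0$. We put $S=\re K$ and $\wh K=S^{-1/2}KS^{-1/2}$.

The first lemma combines two known ideas. The polynomial $\det(K+tK^\T)$ counts spanning trees, as in the work of Murasugi and Stoimenow on Eulerian digraphs~\cite{MuS}. A polynomial with nonnegative coefficients has few zeros near the positive axis, as in Obrechkoff's inequality~\cite{Obr}.

\begin{lemma}\label{phases}
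For $1\le j\le n$ we have $\sigma_j(\wh K)\le2en/j$.
\end{lemma}
\begin{proof}
Replacing $K$ by $\diag(w)K\diag(w)$ changes $\wh K$ by an orthogonal similarity. So we may assume that $K$ has positive row and column sums. By the matrix-tree theorem~\cite{Cha}, a determinant is a polynomial with nonnegative coefficients in the row sums and the negated off-diagonal entries. Hence $\phi(t)=\det(K+tK^\T)$ has nonnegative coefficients.

Since $\wh K-I$ is skew-symmetric, $\wh K$ is normal and its eigenvalues $\lambda_j$ have real part one. We have $\phi(t)=\det S\prod_j(\lambda_j+t\bar\lambda_j)$. Its zeros $t_j=-\lambda_j/\bar\lambda_j$ satisfy $|t_j-1|=2/|\lambda_j|$.

On the circle $|t-1|=e\rho$ we have $|\phi(t)|\le\phi(1+e\rho)\le(1+e\rho)^n\phi(1)$. By Jensen's formula, $\phi$ has at most $en\rho$ zeros in $|t-1|\le\rho$. Take $\rho=2/\sigma_j(\wh K)$.
\end{proof}

Let $\sigma(\omega)$ be the smallest singular value of $K+\ii\omega I$. This function is even and $1$-Lipschitz, and $\sigma(\omega)\ge\delta$.

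\begin{theorem}[Resolvent integral]\label{resolvent}
For every $\Omega>0$,
\[\int_\Omega^{2\Omega}\|(K+\ii\omega I)^{-1}\|\,d\omega\le130\sqrt n .\]
\end{theorem}
\begin{proof}
Fix $0<h\le\Omega/40$, and let $\mathcal B_h=\{\omega\in[\Omega,2\Omega]:\sigma(\omega)\le h\}$. Suppose that this set is nonempty, and choose a maximal subset $\omega_1<\dots<\omega_J$ with gaps at least $40h$. Choose unit vectors $x_a$ such that $f_a=(K+\ii\omega_aI)x_a$ has norm at most $h$. Then $\|x_a\|_S^2=\re x_a^\HH f_a\le h$, and
\[
2x_a^\HH Sx_b=x_a^\HH f_b+f_a^\HH x_b+\ii(\omega_a-\omega_b)x_a^\HH x_b .
\]
Therefore $|x_a^\HH x_b|\le4h/|\omega_a-\omega_b|$ for $a\ne b$.

Consider the $J\times J$ matrix with entries
\[
\Gamma_{ab}=\frac{\ii}{\omega_b}x_a^\HH Kx_b=x_a^\HH x_b+\frac{\ii}{\omega_b}x_a^\HH f_b .
\]
We have $|\Gamma_{aa}-1|\le1/40$. For $a\ne b$ we have $|\Gamma_{ab}|\le5h/|\omega_a-\omega_b|\le1/(8|a-b|)$. Hence
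\[\|\Gamma-I\|_F^2\le J\Big(\frac1{1600}+\frac{\pi^2}{192}\Big)\le\frac J{16},\]
and $\Gamma-I$ has trace norm at most $J/4$.

On the other hand, $\Gamma=N_1^\HH\wh KN_2$, where $N_1$ has columns $S^{1/2}x_a$ and $N_2$ has columns $\ii S^{1/2}x_b/\omega_b$. These matrices satisfy $\|N_1\|_F\|N_2\|_F\le Jh/\Omega$. Truncate the singular value decomposition of $\wh K$ after $\lfloor J/2\rfloor$ terms. By Lemma~\ref{phases}, the remainder has norm at most $4en/J$. So $\Gamma$ is within trace norm $4enh/\Omega$ of a matrix of rank at most $J/2$. The identity is at distance at least $J/2$ from every such matrix. It follows that $J/4\le4enh/\Omega$.

Thus $\mathcal B_h$ has measure at most $80hJ\le1280\,e\,nh^2/\Omega$. With $y_0=40\sqrt n/\Omega$,
\[
\int_\Omega^{2\Omega}\frac{d\omega}{\sigma(\omega)}\le\Omega y_0+\int_{y_0}^\infty\frac{1280\,e\,n}{\Omega y^2}\,dy=(40+32e)\sqrt n\le130\sqrt n.\qedhere
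\]
\end{proof}

\section{M-matrices with complex shifts}\label{s4}

Nearly linear time solvers are known for real nonsymmetric diagonally dominant systems~\cite{C17,C18} and for complex Hermitian ones~\cite{KLPSS}. The matrix $K+\ii\omega I$ belongs to neither class.

We follow the scheme of repeated squaring and sparsification from~\cite{PS,C17}, and we measure errors in a sum of symmetrized forms as in~\cite{C18}. Sparsifiers that tolerate one common phase factor appear in~\cite{APPSV}. The additional difficulty here is that different entries have different phases.

Fix a vector $d>0$ of length $n\le\nu$, and put $\mathcal D=\diag(d)$. A complex matrix $W$ is \emph{$\rho$-dominated} if $|W|\one\le\rho d$ and $|W|^\T\one\le\rho d$, where $\rho<1$. Let $\tau=1-\rho$ and $S=\re(\mathcal D-W)$. The Schur test gives $\|\mathcal D^{-1/2}W\mathcal D^{-1/2}\|\le\rho$, so $S\succeq\tau\mathcal D$. In this section $\Ot$ also hides powers of $\log(1/\tau)$ and $\log(\max d_i/\min d_i)$.

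We call $\wt W$ an \emph{$\eta$-approximation} of $W$ if
\[|x^\HH(\wt W-W)y|\le\eta\|x\|_S\|y\|_S\qquad\text{for all }x,y.\]
In that case $(1-\eta)S\preceq\re(\mathcal D-\wt W)\preceq(1+\eta)S$. For small $\eta$, approximations can therefore be composed and reversed at the cost of a constant factor in $\eta$.

\subsection{Sparsification}

The first lemma is the sampling step of~\cite{C17}. We include its short proof.

\begin{lemma}\label{sample}
Let $N\ge0$ have positive row sums $a_u$ and column sums $b_v$, and let $n'$ be the total number of rows and columns. Let $0<\delta<1$. With high probability, $\Ot(n'\delta^{-2})$ samples give a matrix $\wt N\ge0$ with $\Ot(n'\delta^{-2})$ nonzeros and the same row and column sums, such that
\[
|x^\HH(\wt N-N)y|\le\delta\Big(\sum_ua_u|x_u-\alpha|^2\Big)^{1/2}\Big(\sum_vb_v|y_v-\alpha'|^2\Big)^{1/2}
\]
for all vectors $x,y$ and all scalars $\alpha,\alpha'$.
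\end{lemma}
\begin{proof}
Pick a row or column uniformly, and then an entry of it in proportion to its size. Entry $(u,v)$ is chosen with probability $N_{uv}(a_u^{-1}+b_v^{-1})/n'$. Average the resulting unbiased estimates of $N$.

Scale the rows by $a_u^{-1/2}$ and the columns by $b_v^{-1/2}$. Then $N$ has norm one, and a single estimate has norm and variances at most $n'$. By the matrix Bernstein inequality~\cite{Tro}, the average has scaled error at most $\delta/4$. By Chernoff's bound, its row and column sums have relative error at most $\delta/4$.

Divide the average by $1+\delta/4$. Fill the resulting deficits in the row and column sums greedily, with at most $n'$ nonnegative entries. By the Schur test this patch has scaled norm at most $\delta/2$, so the total scaled error is at most $\delta$. Since the sums now agree, constants may be subtracted from $x$ and $y$.
\end{proof}

Regard $W$ as a bipartite multigraph on its rows and columns. An edge $e=(u,v)$ has a weight $a_e>0$ and a phase $\zeta_e$ with $|\zeta_e|=1$, and it contributes $a_e\zeta_e$ to the entry $(u,v)$. We require the total weight at row $i$, and at column $i$, to be at most $\rho d_i$. For a set $\mathcal P$ of edges, called a \emph{piece}, and a function $x$ on its vertices, define
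\[
\|x\|_{\mathcal P}^2=\sum_{e\in\mathcal P}a_e(|x_u|^2+|x_v|^2),\quad
\mathcal E(x)=\sum_{e\in\mathcal P}a_e|x_u-\zeta_ex_v|^2,\quad
\mathcal F(x)=\mathcal E(x)+\tau\|x\|_{\mathcal P}^2 .
\]
Place a vector $x\in\mathbb C^n$ on both the rows and the columns. For any partition of the edges into pieces, expanding the squares gives
\begin{equation}\label{sumF}
\sum_{\mathcal P}\mathcal F(x)\le2\|x\|_S^2 .
\end{equation}
A \emph{gauge} is a unimodular function $g$ on the vertices of a piece. Passing to this gauge replaces $x$ by $x/g$ and $\zeta_e$ by $\bar g_u\zeta_eg_v$. It preserves the three forms above and the sum $\sum a_e\zeta_e\bar x_uy_v$. We say that $\mathcal P$ has \emph{Poincar\'e constant} $\chi\ge1$ if
\[\min_\alpha\|x-\alpha\one\|_{\mathcal P}^2\le\chi\sum_{e\in\mathcal P}a_e|x_u-x_v|^2\qquad\text{for all }x.\]
The next lemma takes the phases of an approximate eigenvector, an idea from~\cite{BSS}.

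\begin{lemma}\label{gauge}
Let $\mathcal P$ have Poincar\'e constant $\chi$. With high probability, $\Ot(\chi^2|\mathcal P|)$ operations give a gauge in which, for all $x$,
\begin{equation}\label{g12}
\sum_{e\in\mathcal P}a_e|1-\zeta_e|^2(|x_u|^2+|x_v|^2)\le72\chi\,\mathcal F(x),\qquad
\min_\alpha\|x-\alpha\one\|_{\mathcal P}^2\le146\chi^2\mathcal F(x).
\end{equation}
\end{lemma}
\begin{proof}
We drop the subscript $\mathcal P$ from the norm. Let $\lambda_1\le\lambda_2\le\dots\le2$ be the eigenvalues of $\mathcal E$ relative to $\|\cdot\|^2$. Let $\langle x\rangle$ be the weighted mean of $|x|$. Since $\big||x_u|-|x_v|\big|\le|x_u-\zeta_ex_v|$, we have
\begin{equation}\label{kato}
\|x\|^2-\langle x\rangle^2\|\one\|^2=\big\||x|-\langle x\rangle\one\big\|^2\le\chi\,\mathcal E(x).
\end{equation}

Suppose that $\psi\ne0$ satisfies $\mathcal E(\psi)\le(2\lambda_1+\tau)\|\psi\|^2$. Take $g=\psi/|\psi|$, with $g=1$ where $\psi$ vanishes. From $\langle\psi\rangle g=\psi+(\langle\psi\rangle-|\psi|)g$ and \eqref{kato} we get $\langle\psi\rangle^2\mathcal E(g)\le6\chi\mathcal E(\psi)$. Using \eqref{kato} again, together with $\mathcal E(g)\le2\|\one\|^2$, we obtain $\mathcal E(g)\|\psi\|^2\le8\chi\mathcal E(\psi)\|\one\|^2$. So in the gauge $g$,
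\[\sum a_e|1-\zeta_e|^2\le8\chi(2\lambda_1+\tau)\|\one\|^2 .\]

Now use $|x_u|^2\le2\langle x\rangle^2+2(|x_u|-\langle x\rangle)^2$. The first sum in \eqref{g12} is at most
\[32\chi(2\lambda_1+\tau)\|x\|^2+8\chi\mathcal E(x)\le72\chi\mathcal F(x).\]
The second bound follows from the first, the Poincar\'e inequality, and $|x_u-x_v|^2\le2|x_u-\zeta_ex_v|^2+2|1-\zeta_e|^2|x_v|^2$.

It remains to find $\psi$. Apply the argument above to an exact eigenvector for $\lambda_1$, with $\tau=0$. The second bound in \eqref{g12} then shows that $\lambda_2\ge1/(146\chi^2)$. Hence every eigenvalue larger than $2\lambda_1$ exceeds $\lambda_1$ by at least $1/(292\chi^2)$. Apply the power method, from a random vector, to the operator with eigenvalues $1-\lambda_j/2$. After $\Ot(\chi^2)$ steps these eigenvalues contribute at most $\tau$ to the Rayleigh quotient, which gives $\psi$.
\end{proof}

\begin{lemma}\label{sparsify}
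Let $W$ be $\rho$-dominated and $0<\eta<1$. With high probability, $\Ot((\nnz W+n)\eta^{-3})$ operations produce matrices with $\Ot(n\eta^{-3})$ nonzeros that are
\begin{itemize}
\item[\rm(a)] a $\rho$-dominated $\eta$-approximation of $W$;
\item[\rm(b)] a $\rho^2$-dominated $\eta$-approximation of $W\mathcal D^{-1}W$.
\end{itemize}
\end{lemma}
\begin{proof}
It is enough to obtain the error $c\eta$.

(a) Use one edge for each nonzero entry. Delete the entries of modulus at most $\eta\tau\min d_i/n$, which gives an $\eta$-approximation. Group the remaining edges into $\Ot(1)$ classes whose weights agree within a factor of two.

By~\cite{SW}, the vertices of a graph can be partitioned in nearly linear time so that the induced subgraphs have conductance $1/\polylog\nu$ and contain at least half of the edges. Apply this repeatedly to the leftover edges of each class. By Cheeger's inequality we obtain pieces with Poincar\'e constant $\chi=\Ot(1)$. Each vertex lies in $\Ot(1)$ pieces.

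Fix a piece, pass to the gauge of Lemma~\ref{gauge}, and let $\delta=\eta/\chi^2$. Choose $\Ot(1/\delta)$ points on the unit circle so that the gap containing any point $\zeta$ has length at most $\delta(|1-\zeta|+\sqrt\tau)$. Then $\zeta$ is within $2\delta^2(|1-\zeta|^2+\tau)$ of a convex combination of the two endpoints of its gap. Split every edge into two parallel edges according to this combination. By the first bound in \eqref{g12}, the sum $\sum a_e\zeta_e\bar x_uy_v$ changes by at most $c\delta^2\chi\sqrt{\mathcal F(x)\mathcal F(y)}$.

The piece now has the form $\sum_\zeta\zeta N_\zeta$, with $\Ot(1/\delta)$ matrices $N_\zeta\ge0$. Apply Lemma~\ref{sample} to each of them. By the Cauchy--Schwarz inequality and the second bound in \eqref{g12}, the total change is at most
\[\delta\min_\alpha\|x-\alpha\one\|_{\mathcal P}\min_{\alpha'}\|y-\alpha'\one\|_{\mathcal P}\le c\eta\sqrt{\mathcal F(x)\mathcal F(y)} .\]
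Undo the gauge, add the pieces, and use \eqref{sumF}. No step increased the total weight at a vertex, and each piece is left with $\Ot(\delta^{-3})$ edges per vertex.

(b) Write $W\mathcal D^{-1}W=\sum_jd_j^{-1}(We_j)(e_j^\T W)$, and take the rank-one terms as pieces. Their total weight at row or column $i$ is at most $\rho^2d_i$. Each piece has an evident gauge in which all phases are one. Its Poincar\'e constant is one, because its normalized Laplacian has no eigenvalues other than $0$, $1$ and $2$. It can be sampled from its two factors without being formed. Lemma~\ref{sample} and \eqref{sumF} therefore give a $2\eta$-approximation with $\Ot(\eta^{-2}\nnz W)$ nonzeros. Apply (a) to it.
\end{proof}

\subsection{The preconditioner}

Scale symmetrically by $\mathcal D^{-1/2}$, so that $\mathcal D$ becomes $I$. Put $\beta=3/2$ and $W_0=W$. Given $W_j$, define
\[
L_j=I-W_j,\quad S_j=\re L_j,\quad P_j=I-\tfrac38L_j,\quad
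L'_{j+1}=I-\big(\tfrac14I+\tfrac34W_j\big)^2=\beta L_jP_j .
\]
Lemma~\ref{sparsify}(b), applied before the scaling, gives a sparse $W_{j+1}$ with
\begin{equation}\label{chain}
\big\|S_{j+1}^{-1/2}(L'_{j+1}-L_{j+1})S_{j+1}^{-1/2}\big\|\le\eta .
\end{equation}
The domination constants satisfy $\rho_{j+1}=(\frac14+\frac34\rho_j)^2$. While $\rho_j\ge\frac12$, the gap $1-\rho_j$ grows by a factor of at least $39/32$ per step. So $\|W_\ell\|\le\frac12$ for some $\ell=\mathcal O(\log(2/\tau))$ with $\ell\ge1$. Define
\[
Z_\ell=\sum_{i<T}W_\ell^{\,i}\quad\text{with }3\cdot2^{-T}\le\eta,\qquad
Z_j=\tfrac38I+\beta P_jZ_{j+1}P_j,\qquad \Phi=\sum_{j=0}^\ell\beta^{-j}S_j .
\]

\begin{lemma}\label{precond}
If $\eta\le1/(4\ell)$, then $\|\Phi^{1/2}(I-Z_0L_0)\Phi^{-1/2}\|\le c\ell^2\eta$.
\end{lemma}
\begin{proof}
We use the following identities:
\begin{align}
L_j^{-1}&=\tfrac38I+\beta P_j(L'_{j+1})^{-1}P_j,\label{i1}\\
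\beta(L'_{j+1})^{-1}&=L_j^{-1}+\tfrac38P_j^{-1},\label{i2}\\
\re L'_{j+1}&=\beta P_j^\HH S_jP_j+\tfrac38\beta L_j^\HH(\re P_j)L_j .\label{i3}
\end{align}
The first two follow from $L'_{j+1}=\beta L_jP_j$. The third is the Hermitian part of the second, after a congruence with $L'_{j+1}$. We also have $\re P_j\succeq\frac14I$ and $S_j\preceq2I$, and
\[\re L_j^{-1}=L_j^{-1}S_jL_j^{-\HH}=L_j^{-\HH}S_jL_j^{-1}\preceq S_j^{-1}.\]
In particular $\|S_j^{1/2}L_j^{-1}S_j^{1/2}\|\le1$. By \eqref{chain} and a Neumann series,
\begin{equation}\label{xi}
(L'_j)^{-1}-L_j^{-1}=L_j^{-1}S_j^{1/2}\,\Xi_j\,S_j^{1/2}L_j^{-1},\qquad\|\Xi_j\|\le2\eta .
\end{equation}
The difference $L_\ell^{-1}-Z_\ell=L_\ell^{-1}(W_\ell^{\,T}L_\ell)L_\ell^{-1}$ has the same form, with $j=\ell$.

Equations \eqref{i2} and \eqref{xi} give $\re L_j^{-1}\preceq\beta(1+2\eta)\re L_{j+1}^{-1}$. Since $(1+2\eta)^\ell\le2$,
\begin{equation}\label{up}
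\re L_j^{-1}\preceq2\beta^{i-j}S_i^{-1}\qquad(i\ge j).
\end{equation}

Fix $j$ and a unit vector $z$. Put $x_j=L_j^{-1}S_j^{1/2}z$, and $x_i=P_ix_{i+1}$ for $i<j$. Then $\|x_j\|_{S_j}\le1$, and \eqref{up} gives $\|x_j\|_{S_i}^2\le2\beta^{i-j}$ for $i\ge j$. For $i<j$, \eqref{i3} and \eqref{chain} give
\[
\beta\|x_i\|_{S_i}^2+\|x_i-x_{i+1}\|^2\le(1+\eta)\|x_{i+1}\|_{S_{i+1}}^2 .
\]
Summing a geometric series, we get $\|x_i\|_{S_i}+\|x_0-x_i\|\le c\beta^{(i-j)/2}$ for $i\le j$. The triangle inequality now gives $\|x_0\|_{S_i}\le c\beta^{(i-j)/2}$ for every $i$. Hence
\begin{equation}\label{transport}
\big\|\Phi^{1/2}\beta^{j/2}P_0\cdots P_{j-1}L_j^{-1}S_j^{1/2}\big\|\le c\sqrt\ell .
\end{equation}
The same bound holds with every $P_i$ and $L_j$ replaced by its adjoint.

By \eqref{i1}, the difference $L_0^{-1}-Z_0$ is a sum of $\ell+1$ terms $\beta^jP_0\cdots P_{j-1}\,\Theta\,P_{j-1}\cdots P_0$, where each $\Theta$ has the form \eqref{xi}. By \eqref{transport},
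\[\|\Phi^{1/2}(L_0^{-1}-Z_0)\Phi^{1/2}\|\le c\ell^2\eta .\]

Finally, $L_j=\beta^{-1}L'_{j+1}+\frac38L_j^2$ gives
\[
L_0=\beta^{-\ell}L_\ell+\sum_{j<\ell}\Big(\tfrac38\beta^{-j}L_j^2+\beta^{-j-1}(L'_{j+1}-L_{j+1})\Big).
\]
Since $\|W_j\|\le1$, both $\|L_jx\|^2$ and $\|L_j^\HH x\|^2$ are at most $2\|x\|_{S_j}^2$. Also $\|S_\ell^{-1/2}L_\ell S_\ell^{-1/2}\|\le3$. With \eqref{chain} and the Cauchy--Schwarz inequality, these bounds give $\|\Phi^{-1/2}L_0\Phi^{-1/2}\|\le c$. The lemma follows from $I-Z_0L_0=(L_0^{-1}-Z_0)L_0$.
\end{proof}

\begin{theorem}[Complex diagonally dominant systems]\label{solver}
Let $W$ be $\rho$-dominated and $0<\xi<1$. With high probability, $\Ot(\nnz W+n)$ operations construct a linear operator $Z$ with
\[\|\mathcal D^{1/2}(Z-(\mathcal D-W)^{-1})\mathcal D^{1/2}\|\le\xi .\]
The operator $Z$ can be applied within the same bound.
\end{theorem}
\begin{proof}
Take $\eta$ to be a small multiple of $\ell^{-2}$, so that the bound in Lemma~\ref{precond} is at most $\frac12$. One application of $Z_0$ needs two products with each $W_j$ for $j<\ell$, and $T$ products with $W_\ell$. Since $\tau I\preceq\Phi\preceq6I$, it suffices to perform $\mathcal O(\log(2/(\tau\xi)))$ Richardson steps preconditioned by $Z_0$.
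\end{proof}

\begin{corollary}\label{shifted}
Let $K$ be $\frac\mu2$-balanced with $k_{ii}\le1$ and a known vector $w$ as in Lemma~\ref{balance}. Let $\re\alpha\ge0$ and $|\alpha|\le10$. With high probability, a system with $K+\alpha I$ or its adjoint can be solved to accuracy $\xi$ in $\Ot(\nnz K)$ operations.
\end{corollary}
\begin{proof}
Multiply the rows of $\diag(w)(K+\alpha I)\diag(w)$ by phases so that its diagonal becomes $d_i=w_i^2|k_{ii}+\alpha|\ge w_i^2k_{ii}$. The off-diagonal part is then $(1-\mu/2)$-dominated, and Theorem~\ref{solver} applies.
\end{proof}

\section{Decoupled SDA with selected shifts}\label{s5}

\subsection{The shifts and the Krylov basis}

Let $\Delta$ balance $A$ as in Lemma~\ref{balance}, and put $K=\Delta A\Delta^{-1}-\frac\mu2I$. This matrix is $\frac\mu2$-balanced, and $\|K\|\le2$. Let $\sigma(\omega)$ be as in Section~\ref{s3}.

Starting from $\omega_1=-4$, compute $h_j$ with $\sigma(\omega_j)/2\le h_j\le\sigma(\omega_j)$, and set
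\begin{equation}\label{march}
\alpha_j=h_j-\ii\omega_j,\qquad \omega_{j+1}=\omega_j+h_j/2 .
\end{equation}
Stop at the first index $J$ with $\omega_{J+1}>4$. With high probability, each $h_j$ is obtained from $\mathcal O(\log\nu)$ steps of the power method for $(K+\ii\omega_jI)^{-1}(K+\ii\omega_jI)^{-\HH}$, using Corollary~\ref{shifted}.

\begin{lemma}\label{shifts}
We have $J=\Ot(\sqrt m)$. The function $b(z)=\prod_{j\le J}(z-\alpha_j)/(z+\bar\alpha_j)$ satisfies $\|b(K)^t\|\le c\mu^{-1}(40/41)^{t/2}$ for all integers $t\ge1$.
\end{lemma}
\begin{proof}
On $[\omega_j,\omega_{j+1}]$ we have $h_j/2\le\sigma\le5h_j/2$. So this interval contributes at least $1/5$ to $\int d\omega/\sigma$. By Theorem~\ref{resolvent} and $\sigma\ge\mu/2$, the integral over $[-4,4]$ is $\mathcal O(\sqrt m\log(1/\mu))$. This bounds $J$.

Consider the region $\{x-\ii\omega:|\omega|\le4,\ \sigma(\omega)/2\le x\le4\}$. Its boundary has length at most $c$. An eigenvalue $x-\ii\omega$ of $K$ has modulus at most two and satisfies $x\ge\sigma(\omega)$, so it lies in the interior. On the left side of the boundary the resolvent of $K$ has norm at most $2/\sigma(\omega)\le4/\mu$. On the other sides its norm is at most $1/2$.

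Every factor of $b$ has modulus at most one in the right half-plane. For $z=x-\ii\omega$,
\[1-\Big|\frac{z-\alpha_j}{z+\bar\alpha_j}\Big|^2=\frac{4xh_j}{(x+h_j)^2+(\omega-\omega_j)^2}.\]
On the left side, choose $j$ with $\omega\in[\omega_j,\omega_{j+1}]$. Then $h_j/4\le x\le5h_j/4$, and the quotient is at least $1/6$. On the other sides choose $j=1$. There $1\le x\le4$ and $1\le h_1\le6$, so the quotient is at least $1/41$. Thus $|b|^2\le40/41$ on the boundary, and Cauchy's formula gives the bound.
\end{proof}

Repeat the list of shifts $t$ times, to obtain $\alpha_1,\dots,\alpha_q$ with $q=tJ$. Put $\beta_j=\sqrt{2\re\alpha_j}$ and $\boldsymbol\beta=(\beta_1,\dots,\beta_q)^\T$. We run the usual low-rank ADI recursion
\begin{equation}\label{adi}
R_0=\Delta B_l,\qquad U_j=\beta_j(K+\bar\alpha_jI)^{-1}R_{j-1},\qquad R_j=R_{j-1}-\beta_jU_j .
\end{equation}
Then $R_q=b(K)^tR_0$ and $R_{j-1}=R_q+\sum_{i\ge j}\beta_iU_i$. Consequently,
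\[
KU_j=\alpha_jU_j+\beta_j\sum_{i>j}\beta_iU_i+\beta_jR_q .
\]
Let $\Theta$ be the lower triangular matrix with $\Theta_{jj}=\alpha_j$ and $\Theta_{ij}=\beta_i\beta_j$ for $i>j$. It satisfies $\re\Theta=\frac12\boldsymbol\beta\boldsymbol\beta^\T\succeq0$. Define
\[
\wh U=\Delta^{-1}[U_1,\dots,U_q],\qquad \wt A=\Theta\otimes I+\tfrac\mu2I,\qquad \wt B_l=\boldsymbol\beta\otimes I .
\]

\begin{lemma}\label{basis}
Let $0<\xi<1$. With high probability, the construction gives $q=\Ot(\sqrt m)$ and
\begin{equation}\label{inter}
\re\wt A\succeq\tfrac\mu2I,\qquad\|B_l-\wh U\wt B_l\|\le\xi,\qquad\|A\wh U-\wh U\wt A\|\,\|\wt B_l\|\le\xi .
\end{equation}
The shifts and $\wh U$ are computed in $\Ot(r\sqrt m\,\nnz A)$ operations.
\end{lemma}
\begin{proof}
With exact solves, the two residuals are $\Delta^{-1}R_q$ and $\Delta^{-1}R_q(\boldsymbol\beta^\T\otimes I)$. Since $\|\boldsymbol\beta\|^2\le12q$, Lemma~\ref{shifts} gives \eqref{inter} for some $t=\mathcal O(\log(J/(\mu\xi)))$.

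The maps $R_{j-1}\mapsto R_j$ are contractions, because $\re K\succeq0$. So the errors of inexact solves only add up, and an accuracy of $\xi(\mu/q)^c$ in each solve suffices. Corollary~\ref{shifted} gives the cost.
\end{proof}

\subsection{The algorithm}

The complete algorithm has three steps.
\begin{enumerate}
\item Apply \eqref{march} and \eqref{adi} to $(A,B_l)$, obtaining $(\wh U,\wt A,\wt B_l)$. Apply them to $(D^\T,B_r)$, obtaining $(\wh Q,\wt D^\T,\wt B_r)$.
\item Form $\wt B=\wt B_l\wt B_r^\T$ and $\wt C=(\wh Q^\T C_l)(C_r^\T\wh U)$.
\item Run $k$ steps of the SDA \eqref{sda} on $(\wt A,\wt B,\wt C,\wt D)$, and return the three factors of $\wh U\wt H_k\wh Q^\T$.
\end{enumerate}
The bases are never orthogonalized, since classical orthogonalization would cost about $r^2\nu^2$ operations. The small equation is therefore complex, and it need not have any M-matrix structure. Its solvability will come from the decoupled form.

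\begin{theorem}[Complexity for MAREs and CAREs]\label{main}
Assume {\rm(M)} or {\rm(C)}, with the normalization of Section~\ref{s2}, and let $0<\epsilon<1$. For suitable $\xi$ and $k=\mathcal O(\log(\nu\kappa/\epsilon))$, the following hold with high probability. The algorithm does not break down, the matrices $\wh U$ and $\wh Q$ have $\Ot(r\sqrt\nu)$ columns, and
\[\|X-\wh U\wt H_k\wh Q^\T\|\le\epsilon .\]
The total number of operations is
\[(rs\sqrt\nu+r^3\nu^{3/2})\polylog(\nu\kappa/\epsilon).\]
\end{theorem}
\begin{proof}
Form $\wt{\mathbb A}$, $\wt{\mathbb D}$, $\wt{\mathcal U}$, $\wt{\mathcal Q}$, $\wt{\mathcal Y}$ and $\wt{\mathcal Z}$ from the small equation, for any $N$. By \eqref{inter} and $\re\Lambda\succeq0$, the inverses of $\wt{\mathbb A}$ and $\wt{\mathbb D}$ have norm at most $2/\mu$. We have
\[
\mathbb A\big(\mathcal U-(I\otimes\wh U)\wt{\mathcal U}\big)
=I\otimes(B_l-\wh U\wt B_l)-\big(I\otimes(A\wh U-\wh U\wt A)\big)\wt{\mathbb A}^{-1}(I\otimes\wt B_l).
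\]
An analogous identity holds for $\mathcal Q$. By \eqref{inter} and Lemma~\ref{conv},
\[
\|\mathcal U-(I\otimes\wh U)\wt{\mathcal U}\|\le\Pi\xi,\qquad
\|\mathcal Q-\wt{\mathcal Q}(I\otimes\wh Q^\T)\|\le\Pi\xi .
\]
By the choice of $\wt C$, the same bound holds for $\mathcal Y-\wt{\mathcal Y}$ and $\mathcal Z-\wt{\mathcal Z}$. All these estimates are uniform in $N$.

Lemma~\ref{conv} bounds $(I-\mathcal{YZ})^{-1}$ by $\Pi$. So if $\xi\le1/\Pi$ for a sufficiently large $\Pi$, the matrix $I-\wt{\mathcal Y}\wt{\mathcal Z}$ is nonsingular for every $N$, and its inverse is within $\Pi\xi$ of $(I-\mathcal{YZ})^{-1}$. By Lemma~\ref{decoupled}, the small SDA never breaks down. Comparing the two decoupled forms gives
\begin{equation}\label{iter}
\|H_k-\wh U\wt H_k\wh Q^\T\|\le2^k\,\Pi\xi\qquad\text{for every }k.
\end{equation}
By Lemma~\ref{conv}, some $k$ with $2^k\le\Pi\log(\Pi/\epsilon)$ gives $\|X-H_k\|\le\epsilon/2$. Now take $\xi=\epsilon/(2^{k+1}\Pi)$.

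Step 1 costs $\Ot(rs\sqrt\nu)$ operations by Lemma~\ref{basis}. Step 2 costs $\Ot(r^2\nu^{3/2}+r^3\nu)$. Step 3 consists of $k$ dense steps on matrices of order $\Ot(r\sqrt\nu)$.
\end{proof}

\begin{remark}
By \eqref{iter}, any iterate $H_k$ of the dSDA can be approximated at a cost that is polynomial in $k$. The $2^k$ Krylov blocks occur only in the proof.
\end{remark}

\begin{remark}
Theorem~\ref{main} does not cover a singular irreducible $M$ directly. In that case one may apply it to $M+\delta I$. For small $\delta$, the minimal solution changes by at most $c_M\sqrt\delta$, even in the critical case~\cite{GH}. The cost thus remains polylogarithmic in $1/\epsilon$. However, the logarithms then involve constants that depend on $M$, and we do not estimate them.
\end{remark}

\subsection{Markov chains}

Lemma~\ref{basis} also gives the action of the matrix exponential. Here no conditioning hypothesis is needed.

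\begin{corollary}\label{markov}
Let $Q$ be the generator of a continuous-time Markov chain on $n$ states, with $s$ nonzeros and exit rates at most one. Let $p$ be a probability vector, $t\ge1$ and $0<\epsilon<1$. With high probability, $e^{tQ^\T}p$ can be computed to $\ell_1$ error $\epsilon$ in $(s+n)\sqrt n\,\polylog(nt/\epsilon)$ operations.
\end{corollary}
\begin{proof}
The M-matrix $A=(t^{-1}I-Q^\T)/(3\sqrt n)$ satisfies $\|A\|\le1$ and $\|A^{-1}\|\le3nt$. With $\theta=3\sqrt n\,t$ we have $e^{tQ^\T}=e\cdot e^{-\theta A}$. Apply Lemma~\ref{basis} with $B_l=p$, $\nu=n$ and $\kappa=3nt$. Then
\[
e^{-\theta A}p-\wh Ue^{-\theta\wt A}\wt B_l=e^{-\theta A}(p-\wh U\wt B_l)-\int_0^\theta e^{-(\theta-u)A}(A\wh U-\wh U\wt A)e^{-u\wt A}\wt B_l\,du .
\]
Since $\|e^{-uA}\|\le1/\mu$ and $\|e^{-u\wt A}\|\le e^{-u\mu/2}$, the right side has norm at most $\Pi\xi$. By construction, $\wh U$, $\wt A$ and $\wt B_l$ have norms polynomial in $q/\mu$. Scaling and squaring therefore gives $e^{-\theta\wt A}$ to sufficient accuracy in $\Ot(q^3)=\Ot(n^{3/2})$ operations.
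\end{proof}

\section{An example}\label{s6}

\begin{example}\label{ex}
Let $P$ be the cyclic shift of order $m\ge2$, and take
\[A=(1+1/m)I-P,\qquad D=A^\T,\qquad B=e_1e_1^\T,\qquad C=0.\]
After division by three this is case (M), with $r=1$, $s=4m$ and $\kappa=\mathcal O(m^2)$. The solution of $AX+XA^\T=e_1e_1^\T$ is symmetric, nonnegative and positive semidefinite.

Its row sums are $X\one=((1+2/m)I-P)^{-1}e_1$. They are at most $1/(1-(1+2/m)^{-m})\le3/2$, so $\|X\|\le3/2$. Let $f_j$ be the normalized Fourier vectors and $J=\lfloor\sqrt m\rfloor$. For $0\le j<J$,
\[
f_j^\HH Xf_j=\frac1{2+2m(1-\cos(2\pi j/m))}\ge\frac1{42}.
\]
The $J$ largest eigenvalues of $X$ therefore sum to at least $J/42$. If a matrix of rank $\varrho$ is within $1/84$ of $X$, then $J/42\le3\varrho/2+J/84$. This gives $\varrho\ge J/126$.

Hence dense low-rank factors have $\Omega(m^{3/2})$ entries, even at a fixed accuracy. This matches Theorem~\ref{main} up to logarithms.

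For comparison, consider the dSDA of~\cite{GCLL} with any admissible shift $\gamma\ge1+1/m$. Its error satisfies
\[
f_0^\HH(X-H_k)f_0=\frac12\Big(\frac{\gamma-1/m}{\gamma+1/m}\Big)^{2^{k+1}}\ge\frac12\exp(-4\cdot2^k/m).
\]
It needs $2^k>0.9\,m$ Krylov vectors to reach the accuracy $1/84$.
\end{example}

\section{Conclusions}\label{s7}

For nonsingular MAREs with sparse diagonal blocks and off-diagonal blocks of bounded rank, a decoupled approximation to the solution can be computed at the cost of $\Ot(\sqrt\nu)$ sparse matrix-vector products. The dependence on the condition number and the accuracy is polylogarithmic, and the sparsity pattern is arbitrary. The same is true for CAREs with a stable Metzler state matrix and a bounded number of inputs and outputs.

The logarithmic factors in Section~\ref{s4} are large. In practice, any sparse solver can be used with the shifts \eqref{march}. A rounding error analysis, componentwise accuracy, and off-diagonal blocks of full rank remain open.

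\end{document}
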